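\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{Learning Gaussians with Unknown Covariance\\ under Linear Thresholding Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
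A vector $y$ is drawn from a $d$-dimensional Gaussian, and its $i$th coordinate is revealed only if $v_i^\top y\le b_i$. Bhattacharyya, Daskalakis, Gouleakis and Wang showed how to estimate the mean from such data when the covariance and the thresholds $(v_i,b_i)$ are known and an anchoring condition holds. They left the case of unknown covariance open. We solve that case, without anchoring. Let $\kappa$ be the condition number of the covariance, and suppose that every pair of coordinates is seen with probability at least $\alpha$.
\begin{enumerate}
\item[(i)] [\textbf{Known thresholds}] The mean and the covariance can be learned to total variation distance $\eps$ in polynomial time from $\poly(d,\kappa,1/\alpha)/\eps^2$ samples. The dependence on $\eps$ is optimal.
\item[(ii)] [\textbf{Unknown thresholds}] If the thresholds are unknown as well, $\tilde O(d^6\kappa^6/(\alpha^7\eps^6))$ samples and polynomial time suffice.
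\item[(iii)] [\textbf{Known covariance}] If the covariance and the thresholds are known, only single coordinates need to be seen with probability $\alpha$. The sample complexity of mean estimation is then $\tilde\Theta(d\kappa/(\alpha\eps^2))$.
\end{enumerate}
\end{abstract}

\section{INTRODUCTION}

Whether a measurement is recorded often depends on the quantities being measured. A wage is on file only if the job was worth accepting, and a laboratory test is ordered only if the patient's condition calls for it. Such data are \emph{missing not at random} (MNAR) \cite{Rub76}, and averages of the recorded entries stay biased however many records are collected. The standard model, which goes back to Roy \cite{Roy51} and Heckman \cite{Hec79}, takes a Gaussian population and lets a linear inequality decide whether a variable is recorded.

Bhattacharyya, Daskalakis, Gouleakis and Wang \cite{BDGW25} studied this model in high dimension, under the name \emph{linear thresholding}. Each coordinate has its own inequality, so there may be exponentially many missingness patterns and no complete record. Their main algorithmic result \cite[Theorem 1.5]{BDGW25} estimates the mean with $\poly(d,\kappa,1/\alpha,1/\beta,1/\gamma,1/\eps)$ samples and time under four hypotheses:
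\begin{itemize}
\item the covariance is known;
\item the thresholds are known;
\item every set of at most $\beta d$ coordinates is seen with probability at least $\alpha$;
\item there are always-visible \emph{anchor} coordinates, given whose values every missingness pattern has probability either $0$ or at least $\gamma$.
\end{itemize}
Their proof uses the convexity of the negative log-likelihood as a function of the mean. That argument does not extend to the covariance, and they pose the unknown-covariance problem as future work. We show that the whole distribution can be learned in polynomial time with the first, second and fourth hypotheses deleted and the third required only for pairs.

\subsection{OUR CONTRIBUTIONS}

Let $d\ge2$ and $y\sim\gauss(\mu^*,\Sigma^*)$ with $\Sigma^*\succ0$. The \emph{thresholds} are arbitrary pairs $(v_i,b_i)\in\R^d\times\R$, and the \emph{mask} of coordinate $i$ is $m_i=\ind\{v_i^\top y\le b_i\}$. A censored sample is $(m_i,m_iy_i)_{i\in[d]}$. We let $\kappa$ be any number with
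\[
\Sigma^*\succeq\kappa^{-1}\diag(\Sigma^*).
\]
The condition number of $\Sigma^*$ is one such number. Write $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|_2$, and let $\eps,\delta\in(0,1/2]$. An estimate $(\hat\mu,\hat\Sigma)$ is \emph{$\eps$-accurate} if
\[
\|\hat\mu-\mu^*\|_{\Sigma^*}\le\eps\qquad\text{and}\qquad
\|I-\Sigma^{*-1/2}\hat\Sigma\,\Sigma^{*-1/2}\|_F\le\eps .
\]
The two Gaussians are then within total variation distance $\eps$ (Fact~\ref{fact:entry}).

\subsubsection{DISTRIBUTION LEARNING WITH UNKNOWN COVARIANCE}

We make one hypothesis about the missingness. The algorithms are given $\alpha$ and $\kappa$.

\begin{assumption}\label{ass:pair}
$\Pr[m_i=m_j=1]\ge\alpha$ for all $i,j\in[d]$.
\end{assumption}

A condition on single coordinates would not be enough. Suppose that $y_3$ is always seen and is independent of $(y_1,y_2)$, that $y_1$ is seen when $y_3\le0$, and that $y_2$ is seen when $y_3\ge0$. Then the law of the data does not depend on $\Sigma^*_{12}$.

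\begin{restatable}[Main theorem]{theorem}{thmmain}\label{thm:main}
Suppose that the thresholds are known and Assumption~\ref{ass:pair} holds. There is an algorithm that draws
\[
\poly(d,\kappa,1/\alpha)\cdot\frac{\log(1/\delta)}{\eps^2}
\]
censored samples, runs in time $\poly(d,\kappa,1/\alpha,1/\eps,\log(1/\delta))$, and returns an $\eps$-accurate estimate of $(\mu^*,\Sigma^*)$ with probability at least $1-\delta$.
\end{restatable}

The factor $\eps^{-2}$ is necessary even without censoring. The degree of the polynomial is an absolute constant, which we do not compute. The next theorem has explicit exponents and does not need the thresholds.

\begin{restatable}{theorem}{thmunknown}\label{thm:unknown}
Suppose that Assumption~\ref{ass:pair} holds. There is an algorithm that, without knowing the thresholds, draws
$n=\tilde O\big(d^6\kappa^6/(\alpha^7\eps^6)\big)\cdot\log(1/\delta)$
censored samples, runs in time $O(nd^2)$, and returns an $\eps$-accurate estimate of $(\mu^*,\Sigma^*)$ with probability at least $1-\delta$.
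\end{restatable}

\subsubsection{MEAN ESTIMATION WITH KNOWN COVARIANCE}

For the task considered in \cite{BDGW25} we determine the sample complexity up to logarithmic factors. The only visibility hypothesis is the weakest case, $\beta d=1$, of theirs.

\begin{restatable}{theorem}{thmmean}\label{thm:mean}
Suppose that $\Sigma^*$ and the thresholds are known, and that $\Pr[m_i=1]\ge\alpha$ for all $i$.
\begin{enumerate}
\item[(a)] From $n=O\big(d\kappa\log(d/\delta)/(\alpha\eps^2)\big)$ samples one can compute, in time $O(nd+d^3)$, a vector $\hat\mu$ such that $\|\hat\mu-\mu^*\|_{\Sigma^*}\le\eps$ with probability at least $1-\delta$.
\item[(b)] Let $\kappa\ge2$, $\alpha\le1/2$ and $d\ge2+2\lceil\log_2\kappa\rceil$. For some thresholds and some $\Sigma^*$ of condition number $\kappa$, every estimator that achieves this accuracy with probability $2/3$ needs $\Omega\big(d\kappa/(\alpha\eps^2\log\kappa)\big)$ samples.
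\end{enumerate}
\end{restatable}

\subsection{OUR TECHNIQUES}

\paragraph{Unknown thresholds.}
For self-censoring, where $m_i$ depends only on $y_i$, \cite{BDGW25} estimate the covariance one pair at a time. Under linear thresholding the masks of a pair involve all $d$ coordinates, but only through two linear forms. A pair and its masks are therefore described by four jointly Gaussian variables, two of them latent. We read the selection bias of each coordinate from its third cumulant. The two latent variables may be nearly collinear, or one may be nearly irrelevant, so the four-variable model cannot always be recovered. Using Gaussian interpolation \cite{Pla54,Sle62}, we show that this does not matter: all models that fit five observable moments give nearly the same correction to the covariance.

\paragraph{Known thresholds.}
Inverting a third cumulant takes a cube root, which gives the rate $n^{-1/6}$. To reach $n^{-1/2}$ we prove that the map from $(\mu,\Sigma)$ to the low-degree pairwise moments has a well-conditioned Jacobian. The main step says that a perturbation which leaves the moments of a pair unchanged to first order also leaves its covariance unchanged. This reduces to excluding a linear relation between the bivariate normal distribution function and its partial derivatives along a line. We exclude the relation for every complex solution of the differential system that these functions satisfy. Hilbert's Nullstellensatz then gives an inequality that is uniform over all degenerate configurations. Once the covariance is fixed, the known thresholds determine the selection bias and hence the mean. The algorithm is a Newton-type iteration on simulated moments \cite{McF89}, started from the estimate of Theorem~\ref{thm:unknown}.

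\subsection{RELATED WORK}

\paragraph{Selection models.}
The estimator in Theorem~\ref{thm:mean}(a) is Heckman's correction \cite{Hec79}, applied to each coordinate. What we add there is the finite-sample analysis and the lower bound. Moment generating functions of truncated Gaussians were computed by Tallis \cite{Tal61}. A single visible coordinate has an extended skew-normal law, for which moment estimators are classical \cite{ABGM93}. The rate $n^{-1/6}$ is familiar from the singular Fisher information of the skew-normal family \cite{HL14}. A visible pair has a unified skew-normal law, a family with known identifiability problems \cite{WAAG23}. For efficient regression under self-selection, see \cite{CDIZ23,Zho26}.

\paragraph{Truncated samples.}
Under truncation a sample is seen entirely or not at all. Known truncation sets were treated in \cite{DGTZ18}. Unknown halfspaces were treated in \cite{LMZ24,LSSW26}, also through third moments. V\'ari-Kakas and Wiedmer \cite{VW26} handle any function of $k$ unknown halfspaces in time $(d/\alpha)^{O(k)}/\eps^2$, where $\alpha$ is the surviving mass. These algorithms need complete samples, which we may never receive. They do not apply to a pair of coordinates either, because the visibility of a pair is not a function of its two values.

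\paragraph{Coarse data and general missingness.}
Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu \cite{KMZZZ26}, following \cite{FKKT21}, estimate a Gaussian mean in polynomial time when only the cell of a convex partition containing each sample is revealed. Their sample bound scales as $d/\eps^2$ times the inverse fourth power of an information-preservation parameter. Linear thresholding has convex cells, so this already gives an approach to the mean without anchors. It requires the covariance to be known and the cells to be given. For arbitrary MNAR contamination, see \cite{VPHK26,DKP26,CKK26}. In particular, \cite{CKK26} shows that an arbitrary unknown mechanism acting on individual coordinates can force exponentially many samples, even with identity covariance. Theorem~\ref{thm:unknown} therefore needs some structure in the mechanism. We know of no earlier polynomial bound for unknown covariance under linear thresholding.

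\paragraph{Algebraic methods for moments.}
The idea of using the Hilbert basis theorem and algebraic geometry to make moment identifiability quantitative is due to Belkin and Sinha \cite{BS10}. Their families have moments that are polynomial in the parameters. Ours do not, and we work with a polynomial differential system instead.

\section{NOTATIONS AND PRELIMINARIES}\label{sec:prelim}

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\hE$ denotes an empirical average. The letter $C$ denotes absolute constants that may change from line to line. Running times count real arithmetic operations, Gaussian draws, and evaluations of elementary functions, of $\Phi^{\pm1}$ and of the bivariate normal distribution function. All proofs are in the appendix.

Put
\[
\sigma_i^2=\Sigma^*_{ii},\qquad
z_i=\frac{v_i^\top(y-\mu^*)}{(v_i^\top\Sigma^*v_i)^{1/2}},\qquad
t_i=\frac{b_i-v_i^\top\mu^*}{(v_i^\top\Sigma^*v_i)^{1/2}},\qquad
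c_i=\Cov(y_i,z_i),\qquad p_i=\Phi(t_i).
\]
Then $m_i=\ind\{z_i\le t_i\}$ and $|c_i|\le\sigma_i$. If $v_i=0$, our hypotheses force $m_i=1$. In that case we take $t_i=\infty$ and let $z_i$ be an independent standard normal variable.

\begin{restatable}{fact}{factentry}\label{fact:entry}
If $|\hat\mu_i-\mu_i^*|\le\xi\sigma_i$ for all $i$, then $\|\hat\mu-\mu^*\|_{\Sigma^*}\le\xi\sqrt{d\kappa}$. If also $|\hat\Sigma_{ij}-\Sigma^*_{ij}|\le\xi\sigma_i\sigma_j$ for all $i,j$, the estimate is $\xi d\kappa$-accurate. For $\eps\le1/2$, an $\eps$-accurate estimate has total variation error at most $\eps$.
\end{restatable}

If a scalar $X$ and a vector $Z$ are jointly Gaussian, completing the square gives
\begin{equation}\label{eq:tilt}
\E[e^X\ind\{Z\le t\}]=\E[e^X]\cdot\Pr[Z\le t-\Cov(X,Z)].
\end{equation}

\paragraph{One threshold.}
Let $\lambda=\phi/\Phi$, so that $\lambda'(t)=-\lambda(t)(t+\lambda(t))$. Sampford \cite{Sam53} proved that $-1<\lambda'<0$ and $\lambda''>0$ on $\R$. By \eqref{eq:tilt}, the cumulant generating function of $y_i$ given $z_i\le t$ is
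\begin{equation}\label{eq:cgf}
s\mapsto\mu_i^*s+\sigma_i^2s^2/2+\log\Phi(t-c_is)-\log\Phi(t).
\end{equation}
The first three cumulants are therefore
\begin{equation}\label{eq:cum}
\chi_1=\mu_i^*-c_i\lambda(t),\qquad \chi_2=\sigma_i^2+c_i^2\lambda'(t),\qquad \chi_3=-c_i^3\lambda''(t).
\end{equation}

\begin{restatable}{lemma}{lemmills}\label{lem:mills}
At every $t\in\R$, each of $\lambda/(\lambda'')^{1/3}$, $|\lambda'|/(\lambda'')^{1/3}$ and $|\lambda'|/(\lambda'')^{2/3}$ is at most $C(1+\max(-t,0))^2$.
\end{restatable}

\paragraph{Two thresholds.}
Let $Z_1,Z_2$ be standard normal with correlation $\rho\in(-1,1)$, and let $r=\sqrt{1-\rho^2}$. For $h\in\R^2$ and $k\in\{1,2\}$ define
\[
F(h)=\Pr[Z\le h],\qquad x_k=\frac{h_{3-k}-\rho h_k}{r},\qquad F_k(h)=\phi(h_k)\Phi(x_k),\qquad G(h)=\phi(h_k)\phi(x_k).
\]
The function $G$ does not depend on $k$, because $h_1^2+x_1^2=h_2^2+x_2^2$. We have
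\begin{equation}\label{eq:plackett}
\partial F/\partial h_k=F_k,\qquad \partial F/\partial\rho=G/r,
\end{equation}
the second being Plackett's identity \cite{Pla54}. Write $D_w$ for the derivative in $h$ along $w\in\R^2$. Call $w$ \emph{admissible} if $w_1^2-2\rho w_1w_2+w_2^2\le r^2$. Along an admissible direction, each of $h_1,h_2,x_1,x_2$ has slope at most $1$ in absolute value. If $\Var X\le1$, then $-\Cov(X,Z)$ is admissible, since the projection of $X$ onto the span of $Z_1,Z_2$ has variance at most $1$.

\begin{restatable}{lemma}{lemderiv}\label{lem:deriv}
Let $D$ be a composition of $q$ derivatives along admissible directions, and let $L\ge1$. With $C_q$ depending only on $q$,
\[
|DG|\le C_q\big(L^qG+e^{-L^2/4}\big),\qquad
|DF_k|\le C_q\Big(L^qF_k+\frac{e^{-L^2/4}}{1+|h_k|}\Big).
\]
\end{restatable}

\section{DISTRIBUTION LEARNING UNDER UNKNOWN THRESHOLDS}\label{sec:unknown}

Algorithm~\ref{alg:pair} first solves the empirical version of \eqref{eq:cum} for each coordinate. It then corrects the cross moment of each pair by fitting a small model.

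A \emph{pair model} is a centered Gaussian vector $Q=(X_1,X_2,Z_1,Z_2)$, possibly degenerate, with $\Var X_k\le1$ and $\Var Z_k=1$. Given $t\in\R^2$, let $I_k=\ind\{Z_k\le t_k\}$ and
\[
\Pi_t(Q)=\E\big[(I_1I_2,\ X_1I_1,\ X_2I_2,\ X_1I_1I_2,\ X_2I_1I_2)\big],\qquad
\Gamma_t(Q)=\Cov(X_1X_2,\,I_1I_2).
\]
The vector $\Pi_t$ can be estimated once the means are known. The number $\Gamma_t$ is the correction we need, because
\begin{equation}\label{eq:correction}
\E[X_1X_2]\,\E[I_1I_2]=\E[X_1X_2I_1I_2]-\Gamma_t(Q).
\end{equation}
A pair model is \emph{planar} if it equals $(u_1^\top g,\,u_2^\top g,\,g_1,\,g_1\cos\psi+g_2\sin\psi)$, where $g$ is standard normal in $\R^2$, the vectors $u_1,u_2$ lie in the unit disc, and $\psi\in[0,\pi]$. Let $\mathcal G_n$ be an $n^{-1/6}$-net of these five parameters with $\psi\notin\{0,\pi\}$. It has $O(n^{5/6})$ points, and \eqref{eq:closed} gives $\Pi_t$ and $\Gamma_t$ at each of them in closed form.

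\begin{algorithm}[h]
\KwIn{$n$ censored samples}
\For{$i\in[d]$}{
$\hat p_i\gets\min(\hE[m_i],1-1/n)$ and $\hat t_i\gets\Phi^{-1}(\hat p_i)$\;
$\hat\chi_1,\hat\chi_2,\hat\chi_3\gets$ mean, variance and third central moment of the visible values of $y_i$\;
$\hat c_i\gets-(\hat\chi_3/\lambda''(\hat t_i))^{1/3}$, \ $\hat\mu_i\gets\hat\chi_1+\hat c_i\lambda(\hat t_i)$, \ $\hat\Sigma_{ii}=\hat\sigma_i^2\gets\hat\chi_2-\hat c_i^2\lambda'(\hat t_i)$\;
$\hat X_i\gets(y_i-\hat\mu_i)/(2\hat\sigma_i)$ in every sample with $m_i=1$\;
}
\For{$i<j$}{
$\hat t\gets(\hat t_i,\hat t_j)$ and $\hat\Pi\gets\hE[(m_im_j,\ \hat X_im_i,\ \hat X_jm_j,\ \hat X_im_im_j,\ \hat X_jm_im_j)]$\;
$\hat Q\gets$ a minimizer of $\|\Pi_{\hat t}(Q)-\hat\Pi\|_\infty$ over $Q\in\mathcal G_n$\;
$\hat\Sigma_{ij}=\hat\Sigma_{ji}\gets4\hat\sigma_i\hat\sigma_j\big(\hE[\hat X_i\hat X_jm_im_j]-\Gamma_{\hat t}(\hat Q)\big)/\hE[m_im_j]$\;
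}
\Return{$(\hat\mu,\hat\Sigma)$, or an arbitrary estimate if some step is undefined}
\caption{[\texttt{PairwiseMoments}] Mean and covariance without knowledge of the thresholds.}
\label{alg:pair}
\end{algorithm}

In this section and its proofs, $A\lesssim A'$ means $A\le C(\log n)^CA'$. We set $\eta=(\alpha n)^{-1/2}$. We assume that Assumption~\ref{ass:pair} holds, that $n\ge d$, and that $\alpha n\ge C_0(1+\log n)^{C_0}$ for a sufficiently large constant $C_0$.

\paragraph{Means and variances.}
The first loop loses a cube root, and only logarithms besides.

\begin{restatable}{lemma}{lemmarginal}\label{lem:marginal}
There is an event $\mathcal E$ of probability at least $0.9$ on which, for all $i$, we have $|\hat\mu_i-\mu_i^*|\lesssim\eta^{1/3}\sigma_i$ and $|\hat\sigma_i^2-\sigma_i^2|\lesssim\eta^{1/3}\sigma_i^2$.
\end{restatable}

\paragraph{Covariances.}
The fitted model $\hat Q$ may be far from the true one. The next lemma shows that its correction is accurate regardless. It has no nondegeneracy hypothesis.

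\begin{restatable}[Stability of the correction]{lemma}{lemstable}\label{lem:stable}
Let $t\in\R^2$ and $0<\zeta\le1/2$. If two pair models satisfy $\|\Pi_t(Q)-\Pi_t(Q')\|_\infty\le\zeta$, then $|\Gamma_t(Q)-\Gamma_t(Q')|\le C\zeta\log(1/\zeta)$.
\end{restatable}

\begin{restatable}{lemma}{lemcov}\label{lem:cov}
On the event $\mathcal E$, we have $|\hat\Sigma_{ij}-\Sigma^*_{ij}|\lesssim\alpha^{-1}\eta^{1/3}\sigma_i\sigma_j$ for all $i\ne j$.
\end{restatable}

Theorem~\ref{thm:unknown} follows from these bounds and Fact~\ref{fact:entry}.

\begin{remark}
The proofs use only that $(y,z)$ is jointly Gaussian. So Theorem~\ref{thm:unknown} also holds for noisy thresholds $m_i=\ind\{v_i^\top y+\nu_i\le b_i\}$, where $\nu$ is any unobserved vector jointly Gaussian with $y$.
\end{remark}

\section{DISTRIBUTION LEARNING UNDER KNOWN THRESHOLDS}\label{sec:known}

\paragraph{General outline.}
We first state an inequality about the bivariate normal distribution function. It implies that finitely many moments of each pair determine the parameters to first order. An iteration then turns a rough estimate into one with error of order $n^{-1/2}$.

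\subsection{THE MOMENT MAP AND ITS JACOBIAN}

\begin{restatable}[Rigidity]{lemma}{lemrigid}\label{lem:rigid}
There are absolute positive integers $K,N,C$ with the following property. Let $\rho\in(-1,1)$ and $t\in\R^2$, let $w$ be admissible, and let $\ell_0,\ell_1,a_1,a_2\in[-1,1]$. Define
\[
H(s)=(\ell_0+\ell_1s)F(t+sw)+a_1F_1(t+sw)+a_2F_2(t+sw).
\]
Then for every $L\ge1$,
\[
|\ell_1F(t)|^N\le CL^C\Big(\max_{0\le q<K}|H^{(q)}(0)|+e^{-L^2/4}\Big).
\]
\end{restatable}

In the application, $\ell_0$ is a change of mean and $2\ell_1$ is a change of variance. The same bound for $\ell_0$ is false, as the case $w=0$ shows. This is why we need the thresholds in order to control the mean.

List the entries of $\mu$ and the upper triangle of $\Sigma$ as a vector $\theta$, and let $g_\theta$ be the density of $\gauss(\mu,\Sigma)$. Let $T$ be the vector of the $O(d^2)$ observable statistics
\[
m_i,\qquad m_iy_i,\qquad m_im_jy_i^qy_j^{q'}\quad(i<j,\ \ q,q'\ge0,\ \ q+q'\le K).
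\]
With the thresholds held fixed, put $M(\theta)=\E_\theta[T]$. Its Jacobian is
\begin{equation}\label{eq:jac}
J(\theta)=\E_\theta\big[T\,(\nabla_\theta\log g_\theta(y))^\top\big].
\end{equation}

\begin{restatable}{lemma}{lemjac}\label{lem:jac}
Let $\theta_0=(0,\Sigma)$, where $\Sigma\succeq I/\kappa$ has unit diagonal. Suppose that every pair is seen with probability at least $\alpha$ under $\theta_0$. Then for every direction $\dot\theta$,
\[
\|J(\theta_0)\dot\theta\|_\infty\ge\Big(\frac{\alpha}{Cd\kappa}\Big)^{4N}\|\dot\theta\|_\infty .
\]
\end{restatable}

\subsection{ALGORITHM}

Since the thresholds are known, $M(\theta)$ and $J(\theta)$ can be approximated by simulation, without using any data. In Algorithm~\ref{alg:newton}, $B=(2d\kappa/\alpha)^{C_1}$ for a sufficiently large constant $C_1$. All expectations are estimated entrywise by medians of means, and $\hat J^+$ is the pseudoinverse of $\hat J$.

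\begin{algorithm}[h]
\KwIn{Thresholds, access to censored samples, parameters $\alpha,\kappa,\eps,\delta$}
$r_0\gets1/(16B^2)$, \ $\eps_0\gets\min(\alpha/2,\,r_0/(4d))$, \ $\xi\gets\min(r_0,\,\eps/(2d\kappa))$\;
$\theta_0=(\mu_0,\Sigma_0)\gets$ the estimate of Theorem~\ref{thm:unknown} with accuracy $\eps_0$\;
Shift and rescale each coordinate so that $\mu_0=0$ and $\diag(\Sigma_0)=I$, and transform the thresholds accordingly\;
$\hat M\gets$ an estimate of $\E[T]$ from fresh censored samples, with $\ell_2$ error at most $\xi/(16B)$\;
$\hat J\gets$ a simulated estimate of $J(\theta_0)$, with operator norm error at most $1/(8B)$\;
\For{$s\gets0$ \KwTo $\lceil\log_2(1/\xi)\rceil$}{
$\tilde M_s\gets$ a simulated estimate of $M(\theta_s)$, with $\ell_2$ error at most $\xi/(16B)$\;
$\theta_{s+1}\gets\theta_s-\hat J^{+}(\tilde M_s-\hat M)$\;
}
\Return{the last iterate, in the original coordinates}
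\caption{[\texttt{MomentNewton}] Refinement when the thresholds are known.}
\label{alg:newton}
\end{algorithm}

The starting accuracy $\eps_0$ does not depend on $\eps$. Hence $\eps$ enters the sample size only through $\hat M$, which gives the factor $\eps^{-2}$ in Theorem~\ref{thm:main}.

\section{MEAN ESTIMATION WITH KNOWN COVARIANCE}\label{sec:mean}

When $\Sigma^*$ and $v_i$ are known, so is $c_i=(\Sigma^*v_i)_i/(v_i^\top\Sigma^*v_i)^{1/2}$, and no cube root is needed. Let $\bar y_i$ be the average of the visible values of $y_i$. The estimator of Theorem~\ref{thm:mean}(a) is
\begin{equation}\label{eq:heckman}
\hat\mu_i=\bar y_i+c_i\,\lambda\big(\Phi^{-1}(\hE[m_i])\big),\qquad\text{with }\lambda(\infty)=0.
\end{equation}
The lower bound uses blocks of about $\log\kappa$ coordinates, each with one direction of variance $1/\kappa$. The mean must be estimated very accurately in that direction, but the small variance helps only in the rare samples where the whole block is visible.

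\section{DISCUSSION AND FUTURE WORK}

Pairwise visibility is enough to learn a Gaussian under linear thresholding in polynomial time. Two quantitative questions remain. First, we do not know the optimal dependence on $d$ when the covariance is unknown. For self-censoring with constant $\alpha$ and $\kappa$, \cite{BDGW25} obtain $\tilde O(d^2/\eps^2)$, and the same bound may hold here. Second, we do not know whether the rate $\eps^{-2}$ can be reached with unknown thresholds. Lemma~\ref{lem:rigid} does not involve them, but our passage from the covariance to the mean does.

\appendix

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:prelim}}

\factentry*
\begin{proof}
Let $S=\diag(\sigma_1,\dots,\sigma_d)$. The hypotheses give $\|S^{-1}(\hat\mu-\mu^*)\|_2\le\xi\sqrt d$ and $\|S^{-1}(\hat\Sigma-\Sigma^*)S^{-1}\|_F\le\xi d$. The first two claims follow because $\|\Sigma^{*-1/2}S\|_{\rm op}^2\le\kappa$ and $\kappa\ge1$.

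For the last claim, let $1+e_1,\dots,1+e_d$ be the eigenvalues of $\Sigma^{*-1/2}\hat\Sigma\Sigma^{*-1/2}$, so that $\sum_ie_i^2\le\eps^2\le1/4$. The Kullback--Leibler divergence of the estimate from the true Gaussian is
$\frac12\|\hat\mu-\mu^*\|_{\Sigma^*}^2+\frac12\sum_i(e_i-\log(1+e_i))\le\eps^2$.
Now apply Pinsker's inequality.
\end{proof}

\lemmills*
\begin{proof}
The three ratios are continuous because $\lambda''>0$, so it suffices to consider $t\to\pm\infty$. We have $\lambda''=\lambda\,[(t+\lambda)(t+2\lambda)-1]$. As $t\to\infty$ we get $\lambda\sim\phi$, $|\lambda'|\sim t\phi$ and $\lambda''\sim t^2\phi$, so the ratios tend to $0$. As $x=-t\to\infty$, the asymptotic series of the Gaussian tail gives $\lambda=x+x^{-1}-2x^{-3}+10x^{-5}+O(x^{-7})$. Hence $|\lambda'|\to1$ and $\lambda''\sim2x^{-3}$, and the ratios are $O(x^2)$.
\end{proof}

\lemderiv*
\begin{proof}
Let $\varphi(h,x)=\phi(h)\phi(x)$. Every partial derivative of $\varphi$ of order $q$ is bounded in absolute value by $C_q(1+|h|+|x|)^q\varphi$. Treating $h^2+x^2\le L^2$ and $h^2+x^2>L^2$ separately, we bound this by
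\[
C_q\big(L^q\varphi(h,x)+e^{-L^2/4}e^{-(h^2+x^2)/8}\big).
\]
In the coordinates $(h_k,x_k)$, the operator $D$ is a combination of $2^q$ such partial derivatives with constant coefficients in $[-1,1]$. This proves the bound for $G=\varphi(h_k,x_k)$. For $F_k=\int_{-\infty}^0\varphi(h_k,x_k+u)\,du$, differentiate under the integral and integrate the same bound.
\end{proof}

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:unknown}}

Algorithm~\ref{alg:pair} commutes with shifts and positive rescalings of the coordinates. In the proofs of Lemmas~\ref{lem:marginal} and~\ref{lem:cov} we therefore take $\mu^*=0$ and $\sigma_i=1$.

\lemmarginal*
\begin{proof}
Let $\mathcal E$ be the event that, for all $i\ne j$, we have $\hE[m_im_j]\ge\alpha/2$ and
\begin{equation}\label{eq:event}
\begin{aligned}
|\hE[m_iy_i^q]-\E[m_iy_i^q]|&\lesssim\eta p_i&&(0\le q\le3),\\
|\hE[m_im_jy_i^qy_j^{q'}]-\E[m_im_jy_i^qy_j^{q'}]|&\lesssim\eta&&(0\le q,q'\le1).
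\end{aligned}
\end{equation}
To bound its probability, clip all coordinates at $\pm C\sqrt{\log n}$. With probability at least $0.99$ this changes no sample, and it changes the expectations by at most $n^{-2}$. The clipped variables are $\lesssim1$ in absolute value, and those in the first line have variance $\lesssim p_i$. Also $\sqrt{p_i/n}+1/n\le2\eta p_i$. Bernstein's inequality and a union bound now give $\Pr[\mathcal E]\ge0.9$.

Assume $\mathcal E$. Then $|\hat p_i-p_i|\lesssim\eta p_i$. From now on we treat all estimates as fixed numbers and take expectations over a fresh $(y,z)$. The indicator $\hat m_i=\ind\{z_i\le\hat t_i\}$ differs from $m_i$ with probability $|\hat p_i-p_i|$. By the same clipping, an event of probability $p$ contributes $\lesssim p+n^{-2}$ to each expectation above. Hence \eqref{eq:event} remains true with $\hat m_i,\hat m_j$ in place of $m_i,m_j$ inside $\E$.

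Divide the first line by its case $q=0$. The first three empirical moments of the visible values of $y_i$ are then within $\lesssim\eta$ of the moments of $y_i$ given $z_i\le\hat t_i$, and the latter are $\lesssim1$ in absolute value. So $\hat\chi_1,\hat\chi_2,\hat\chi_3$ are within $\lesssim\eta$ of the values \eqref{eq:cum} at $t=\hat t_i$. Since $|a-b|^3\le4|a^3-b^3|$ for real $a,b$,
\[
\Delta:=|\hat c_i-c_i|\lesssim(\eta/\lambda''(\hat t_i))^{1/3}.
\]
Using $|c_i|\le1$, we obtain
\[
|\hat\mu_i|\lesssim\eta+\Delta\lambda(\hat t_i),\qquad|\hat\sigma_i^2-1|\lesssim\eta+(2\Delta+\Delta^2)|\lambda'(\hat t_i)|.
\]
Finally $\hat t_i\ge-\sqrt{2\log n}$, because $\hat p_i\ge1/n$. By Lemma~\ref{lem:mills}, both right-hand sides are $\lesssim\eta^{1/3}$.
\end{proof}

\lemstable*
\begin{proof}
For a pair model put $\rho=\Cov(Z_1,Z_2)$, $u=-\Cov(X_1,Z)$ and $w=-\Cov(X_2,Z)$. By continuity we may assume that $|\rho|<1$ in both models. Apply \eqref{eq:tilt} to $s_1X_1+s_2X_2$ and differentiate at $s=0$. With all functions evaluated at $t$, this gives
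\begin{equation}\label{eq:closed}
\Pi_t=\big(F,\ u_1\phi(t_1),\ w_2\phi(t_2),\ D_uF,\ D_wF\big),\qquad\Gamma_t=D_uD_wF.
\end{equation}
Interpolate linearly between the covariance matrices of $Q$ and $Q'$ over the time interval $[0,1]$. Every intermediate matrix defines a pair model, so $u$ and $w$ stay admissible. The velocities $\dot\rho,\dot u_k,\dot w_k$ are constants of absolute value at most $2$. All integrals below are over time. Put $L=2\sqrt{\log(1/\zeta)}\ge1$, so that $e^{-L^2/4}=\zeta$.

By \eqref{eq:plackett}, the first entry of $\Pi_t$ changes by $\int\dot\rho\,G/r$. The integrand has constant sign, so $\int|\dot\rho|G/r\le\zeta$. Also $\int|\dot\rho|/r\le\int_{-1}^1(1-\rho^2)^{-1/2}d\rho=\pi$. Lemma~\ref{lem:deriv} gives
\begin{equation}\label{eq:corner}
\int\frac{|\dot\rho|}{r}\big(|D_uG|+|D_wG|\big)\le CL\zeta,\qquad\int\frac{|\dot\rho|}{r}|D_uD_wG|\le CL^2\zeta.
\end{equation}
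The second entry of $\Pi_t$ gives $\int|\dot u_1|F_1\le|\dot u_1|\phi(t_1)\le\zeta$. The fourth entry changes by
\[
\int\Big(\dot u_1F_1+\dot u_2F_2+\frac{\dot\rho}{r}D_uG\Big).
\]
This change is at most $\zeta$ in absolute value, and we have bounded its first and third terms. The middle term has constant sign, so $\int|\dot u_2|F_2\le CL\zeta$. In the same way, the third and fifth entries give $\int|\dot w_k|F_k\le CL\zeta$ for $k=1,2$.

Finally, $\Gamma_t$ changes by
\[
\int\Big(\sum_k\dot u_kD_wF_k+\sum_k\dot w_kD_uF_k+\frac{\dot\rho}{r}D_uD_wG\Big).
\]
By Lemma~\ref{lem:deriv}, $|D_uF_k|+|D_wF_k|\le C(LF_k+\zeta)$. Together with \eqref{eq:corner}, this bounds the change by $CL^2\zeta$.
\end{proof}

\lemcov*
\begin{proof}
By Lemma~\ref{lem:marginal}, $\hat\sigma_i,\hat\sigma_j\in[1/2,2]$. So $Q^*=(y_i/(2\hat\sigma_i),\,y_j/(2\hat\sigma_j),\,z_i,\,z_j)$ is a pair model, and at $\hat t$ its indicators are $\hat m_i,\hat m_j$. The version of \eqref{eq:event} with $\hat m$, together with $|\hat\mu_i|,|\hat\mu_j|\lesssim\eta^{1/3}$, gives
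\begin{equation}\label{eq:fit}
\|\hat\Pi-\Pi_{\hat t}(Q^*)\|_\infty\lesssim\eta^{1/3},\qquad
\Big|\hE[\hat X_i\hat X_jm_im_j]-\frac{\E[y_iy_j\hat m_i\hat m_j]}{4\hat\sigma_i\hat\sigma_j}\Big|\lesssim\eta^{1/3}.
\end{equation}

Project the first two entries of $Q^*$ onto the span of $z_i,z_j$. The residuals are centered and independent of $(z_i,z_j)$, so $\Pi_{\hat t}$ is unchanged. The result has the law of a planar model, and we round its parameters to $\mathcal G_n$. A half-plane meets each circle about the origin in an arc, so rotating it by an angle $\omega$ changes it on a set of Gaussian measure at most $\omega/\pi$. The rounding therefore changes $\Pi_{\hat t}$ by $\lesssim n^{-1/6}\le\eta^{1/3}$.

By the choice of $\hat Q$, it follows that $\|\Pi_{\hat t}(\hat Q)-\Pi_{\hat t}(Q^*)\|_\infty\lesssim\eta^{1/3}$. Lemma~\ref{lem:stable} gives $|\Gamma_{\hat t}(\hat Q)-\Gamma_{\hat t}(Q^*)|\lesssim\eta^{1/3}$. Now \eqref{eq:correction} and \eqref{eq:fit} yield
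\[
\big|\hat\Sigma_{ij}\hE[m_im_j]-\Sigma^*_{ij}\E[\hat m_i\hat m_j]\big|\lesssim\eta^{1/3}.
\]
The two probabilities here differ by $\lesssim\eta$, the first is at least $\alpha/2$, and $|\Sigma^*_{ij}|\le1$. The claim follows.
\end{proof}

\thmunknown*
\begin{proof}
Let $\xi=\eps/(d\kappa)$. By Lemmas~\ref{lem:marginal} and~\ref{lem:cov}, a run of Algorithm~\ref{alg:pair} on $\tilde O(\alpha^{-7}\xi^{-6})$ samples satisfies all the entrywise bounds of Fact~\ref{fact:entry} with probability at least $0.9$. Make $O(\log(1/\delta))$ independent runs and return the entrywise median. With probability at least $1-\delta$, more than half of the runs succeed, and then the median satisfies the same bounds. Each pair takes one pass over the samples and one pass over the net, so the time is $O(nd^2)$.
\end{proof}

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:known}}

Restrict the functions of Section~\ref{sec:prelim} to the line $h=t+sw$. Put $\ell=\ell_0+\ell_1s$, and let $f_k$ be the slope of $x_k$. As functions of $s$, they satisfy
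\begin{equation}\label{eq:ode}
\begin{gathered}
F'=w_1F_1+w_2F_2,\qquad F_k'=-w_kh_kF_k+f_kG,\qquad G'=-(w_1h_1+f_1x_1)G,\\
h_k'=w_k,\qquad x_k'=f_k,\qquad\ell'=\ell_1.
\end{gathered}
\end{equation}
Define
\[
H=\ell F+a_1F_1+a_2F_2,\qquad W=(w_1h_1+f_1x_1-w_2h_2-f_2x_2)\,G.
\]
For the functions just described, $W\equiv0$, because $h_1^2+x_1^2=h_2^2+x_2^2$. We first prove an exact form of Lemma~\ref{lem:rigid} for all complex solutions of \eqref{eq:ode}, whether or not they come from a Gaussian.

\begin{lemma}\label{lem:exact}
Consider a solution of \eqref{eq:ode} with arbitrary complex initial values and arbitrary complex constants $w_k,f_k,a_k,\ell_1$. If $H\equiv W\equiv0$ and $\ell_1\ne0$, then $F\equiv0$.
\end{lemma}
\begin{proof}
The functions $h_k,x_k,\ell$ are affine. The others solve a linear system with polynomial coefficients, so they are entire. Let $S=a_1F_1+a_2F_2=-\ell F$. We must show that $S\equiv0$. Let $s_0$ be the root of $\ell$. Since $S(s_0)=0$, we have:
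\begin{itemize}
\item[$(*)$] if $S$ is a constant multiple of a function without zeros, then $S\equiv0$.
\end{itemize}
Expanding $\ell H'-\ell_1H=0$ eliminates $F$ and gives
\begin{equation}\label{eq:elim}
P_1F_1+P_2F_2+(a_1f_1+a_2f_2)\,\ell\,G=0,\qquad P_k=w_k\ell^2-a_kw_kh_k\ell-\ell_1a_k.
\end{equation}
The polynomial $P_k$ satisfies $P_k(s_0)=-\ell_1a_k$, so it is nonzero whenever $a_k\ne0$.

\emph{Case 1: $G\equiv0$.} Each $F_k$ is then a constant times the exponential of a polynomial. If $a_kF_k\equiv0$ for some $k$, then $(*)$ applies. Otherwise $F_1/F_2=-P_2/P_1$ is a rational function with no zeros and no poles. It is therefore constant, and $(*)$ applies again.

\emph{Case 2: $G\not\equiv0$.} Then $G$ has no zeros, and $W\equiv0$ gives $G'=-(w_kh_k+f_kx_k)G$ for both $k$. The entire functions $Y_k=F_k/G$ thus satisfy
\[
Y_k'=f_kx_kY_k+f_k.
\]
If $f_k=0$, then $Y_k$ is constant. If $f_k\ne0$, then $f_kx_k$ has degree exactly one, and comparing degrees shows that $Y_k$ is not a polynomial. Being entire, it is then not rational.

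If $a_1f_1=a_2f_2=0$, then $S$ is a constant multiple of $G$, and $(*)$ applies. Otherwise we may assume by symmetry that $a_1f_1\ne0$, so $P_1Y_1$ is not rational. By \eqref{eq:elim}, $P_1Y_1+P_2Y_2$ is a polynomial. Hence $P_2\ne0$ and $f_2\ne0$, and $Y_2=UY_1+V$ with $U=-P_1/P_2\ne0$ and $V$ rational. Substitute this into the equation for $Y_2$. Since $Y_1$ is not rational, we may compare coefficients:
\[
U'=(f_2x_2-f_1x_1)U,\qquad V'=f_2x_2V+f_2-f_1U.
\]
The logarithmic derivative of a nonzero rational function vanishes at infinity. Here $U'/U$ is a polynomial, so $U$ is constant. Then $V=Y_2-UY_1$ is entire and rational, hence a polynomial, and comparing degrees in its equation gives $V=0$. Thus $F_2=UF_1$. Evaluating $P_1+UP_2=0$ at $s_0$ gives $a_1+Ua_2=0$. Therefore $S=(a_1+Ua_2)F_1\equiv0$.
\end{proof}

\lemrigid*
\begin{proof}
\emph{Step 1: a polynomial identity.}
Regard the sixteen symbols
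\[
F,\ F_1,\ F_2,\ G,\ h_1,\ h_2,\ x_1,\ x_2,\ \ell,\qquad w_1,\ w_2,\ f_1,\ f_2,\ a_1,\ a_2,\ \ell_1
\]
as indeterminates over $\mathbb C$. Let $\partial$ be the derivation that acts by \eqref{eq:ode} on the first nine and annihilates the last seven. Let $\mathcal I$ be the ideal generated by $\partial^qH$ and $\partial^qW$ for all $q\ge0$.

A point $\omega\in\mathbb C^{16}$ specifies initial values and constants for \eqref{eq:ode}. Along the resulting solution, the $q$th derivatives of $H$ and $W$ at $0$ are $\partial^qH(\omega)$ and $\partial^qW(\omega)$. If $\omega$ is a zero of $\mathcal I$, then $H\equiv W\equiv0$, and Lemma~\ref{lem:exact} shows that $\ell_1F$ vanishes at $\omega$. By Hilbert's Nullstellensatz, some power of $\ell_1F$ lies in $\mathcal I$. So there are fixed integers $K,N\ge1$ and fixed polynomials $R_q,\tilde R_q$ such that
\begin{equation}\label{eq:null}
(\ell_1F)^N=\sum_{q<K}\big(R_q\,\partial^qH+\tilde R_q\,\partial^qW\big).
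\end{equation}

\emph{Step 2: a bounded point.}
Let $\omega$ be the real point given by the data of the lemma at $s=0$. Then $\partial^qH(\omega)=H^{(q)}(0)$ and $\partial^qW(\omega)=0$. All coordinates of $\omega$ other than $h_1,h_2,x_1,x_2$ lie in $[-1,1]$. We construct $\omega'\in[-L,L]^{16}$ such that, for $q<K$,
\begin{equation}\label{eq:cut}
\partial^qW(\omega')=0,\qquad|\partial^qH(\omega')-H^{(q)}(0)|\le Ce^{-L^2/4}.
\end{equation}
If $h_1^2+x_1^2=h_2^2+x_2^2\le L^2$, take $\omega'=\omega$. Otherwise set $G,x_1,x_2$ to zero, and also set $F_k$ and $h_k$ to zero for each $k$ with $|h_k|>L$.

By induction on $q$, the polynomial $\partial^qW$ is a multiple of $G$, which gives the first part of \eqref{eq:cut}. Also by induction,
\[
\partial^qH=A_0F+A_1F_1+A_2F_2+A_3G,
\]
where the coefficients are polynomials in the other twelve symbols. Among $h_1,h_2,x_1,x_2$, the coefficient $A_0$ involves none, $A_1$ involves only $h_1$, and $A_2$ involves only $h_2$. So passing from $\omega$ to $\omega'$ deletes the term $A_3G$ and the terms $A_kF_k$ with $|h_k|>L$, and leaves the other terms unchanged. We have $F_k\le\phi(h_k)$ and $G=e^{-(h_k^2+x_k^2)/2}/(2\pi)$ for both $k$. Each deleted term is therefore at most $Ce^{-L^2/4}$ in absolute value, which proves \eqref{eq:cut}.

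Now evaluate \eqref{eq:null} at $\omega'$ and use $|R_q(\omega')|\le CL^C$. The coordinates $\ell_1$ and $F$ were not changed, so the lemma follows.
\end{proof}

\lemjac*
\begin{proof}
The sets $\{m_i=1\}$ can be approximated in Gaussian measure by halfspaces whose normals are nonzero and pairwise nonparallel. Under this approximation \eqref{eq:jac} converges, by the Cauchy--Schwarz inequality, and so do the pair probabilities. We may therefore assume that the $v_i$ are nonzero and pairwise nonparallel. Scale the thresholds so that $v_i^\top\Sigma v_i=1$.

In this proof, $z_i,t_i,c_i$ are defined as in Section~\ref{sec:prelim} at a variable parameter $\theta$. A dot denotes the derivative at $\theta_0$ along $\dot\theta=(\dot\mu,\dot\Sigma)$, normalized by $\|\dot\theta\|_\infty=1$. Let $\eta\in(0,1/2]$ be any number with $\|J(\theta_0)\dot\theta\|_\infty\le\eta$. If there is no such number, we are done. Put $P=d\kappa$ and $L=2\sqrt{\log(1/\eta)}$, so that $e^{-L^2/4}=\eta$.

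Fix a pair of coordinates and label them $1,2$. Let $X=e^\top y$ be one of $y_1$, $y_2$ and $(y_1+y_2)/2$. Put $\rho=\Cov(z_1,z_2)$ and $w_k=-\Cov(X,z_k)$. At $\theta_0$ we have $\Var X\le1$, so $w$ is admissible.

\emph{Step 1: a priori bounds.}
If $u^\top\Sigma u=1$, then $\|u\|_1\le\sqrt P$. Differentiation gives
\[
\dot t_k=-v_k^\top\dot\mu-\tfrac12t_k\,v_k^\top\dot\Sigma v_k,\qquad
\dot w_k=-e^\top\dot\Sigma v_k-\tfrac12w_k\,v_k^\top\dot\Sigma v_k.
\]
Write $v_2=\rho v_1+ru$, so that $u^\top\Sigma u=1$. Then
\[
\dot\rho=v_1^\top\dot\Sigma v_2-\tfrac\rho2\big(v_1^\top\dot\Sigma v_1+v_2^\top\dot\Sigma v_2\big)
=\tfrac12\rho r^2\big(v_1^\top\dot\Sigma v_1-u^\top\dot\Sigma u\big)+r^3v_1^\top\dot\Sigma u.
\]
With $\|\dot\Sigma\|_\infty\le1$ denoting the largest absolute entry, we conclude that
\begin{equation}\label{eq:apriori}
|\dot t_k|\le P(1+|t_k|),\qquad|\dot w_k|\le2P\|\dot\Sigma\|_\infty,\qquad|\dot\rho|/r\le2P.
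\end{equation}

\emph{Step 2: the masks.}
The derivatives of $\E[m_k]$ and $\E[m_1m_2]$ are $\dot t_k\phi(t_k)$ and $\dot t_1F_1(t)+\dot t_2F_2(t)+\dot\rho G(t)/r$. Both are at most $\eta$ in absolute value. Hence
\begin{equation}\label{eq:masks}
|\dot t_k|F_k(t)\le|\dot t_k|\phi(t_k)\le\eta,\qquad|\dot\rho|G(t)/r\le3\eta.
\end{equation}
Let $\mathcal R(s)=(\dot t_1F_1+\dot t_2F_2+\dot\rho G/r)(t+sw)$. Lemma~\ref{lem:deriv}, \eqref{eq:apriori} and \eqref{eq:masks} give $|\mathcal R^{(q)}(0)|\le CPL^K\eta$ for $q\le K$.

\emph{Step 3: the covariance.}
By \eqref{eq:tilt},
\[
\Lambda(s):=\E_\theta[e^{sX}m_1m_2]=\exp\big(s\,e^\top\mu+\tfrac12s^2e^\top\Sigma e\big)\,F(t+sw).
\]
Differentiating along $\dot\theta$ and using \eqref{eq:plackett}, we get
\[
\exp\big(-\tfrac12s^2e^\top\Sigma e\big)\,\dot\Lambda(s)=sH(s)+\mathcal R(s).
\]
Here $H$ has the form in Lemma~\ref{lem:rigid}, with $\ell_0=e^\top\dot\mu$, $\ell_1=\frac12e^\top\dot\Sigma e$ and $a_k=\dot w_k$. For $q\le K$, the statistic $X^qm_1m_2$ is a convex combination of entries of $T$, so $|\dot\Lambda^{(q)}(0)|\le\eta$. Since $(sH)^{(q+1)}(0)=(q+1)H^{(q)}(0)$, it follows that $|H^{(q)}(0)|\le CPL^K\eta$ for $q<K$.

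By \eqref{eq:apriori}, Lemma~\ref{lem:rigid} applies to $H/(2P)$. As $F(t)\ge\alpha$, it gives
\[
\Big(\frac{\alpha|\ell_1|}{2P}\Big)^N\le CL^C\eta\le C\sqrt\eta.
\]
The three choices of $X$ bound $\dot\Sigma_{11}$, $\dot\Sigma_{22}$ and $\dot\Sigma_{11}+2\dot\Sigma_{12}+\dot\Sigma_{22}$. The pair was arbitrary, so
\begin{equation}\label{eq:sigdot}
\|\dot\Sigma\|_\infty\le CP\alpha^{-1}\eta^{1/(2N)}.
\end{equation}

\emph{Step 4: the mean.}
We have $\E_\theta[m_iy_i]=\mu_i\Phi(t_i)-c_i\phi(t_i)$, and $\mu=0$ at $\theta_0$. Therefore
\[
\big|\dot\mu_i\Phi(t_i)-\dot c_i\phi(t_i)+c_it_i\phi(t_i)\dot t_i\big|\le\eta.
\]
By \eqref{eq:apriori} with $X=y_i$, we have $|\dot c_i|\le2P\|\dot\Sigma\|_\infty$. The third term is at most $L\eta$ in absolute value when $|t_i|\le L$, by \eqref{eq:masks}. It is at most $CP\eta$ when $|t_i|>L$, by \eqref{eq:apriori}. Using $\Phi(t_i)\ge\alpha$ and \eqref{eq:sigdot}, we get $|\dot\mu_i|\le CP^2\alpha^{-2}\eta^{1/(2N)}$.

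Altogether $1=\|\dot\theta\|_\infty\le CP^2\alpha^{-2}\eta^{1/(2N)}$. So every such $\eta$ is at least $(\alpha/(CP))^{4N}$, which proves the lemma.
\end{proof}

\thmmain*
\begin{proof}
We analyze Algorithm~\ref{alg:newton}.

\emph{The starting point.}
Theorem~\ref{thm:unknown} gives an $\eps_0$-accurate $\theta_0$ with probability $1-\delta/2$, from $\poly(d,\kappa,1/\alpha)\log(1/\delta)$ samples. Condition on such a $\theta_0$. The change of coordinates preserves the form of the model, the parameters $\alpha$ and $\kappa$, and accuracy. We work in the new coordinates and write $\theta^*$ for the true parameter.

From $\frac12\Sigma^*\preceq\Sigma_0\preceq\frac32\Sigma^*$ we get $\sigma_i^2\in[2/3,2]$, $\Sigma_0\succeq I/(3\kappa)$ and $\|\Sigma^*\|_{\rm op}\le2d$. Hence $\|\theta_0-\theta^*\|_2\le4d\eps_0\le r_0$. The total variation error of $\theta_0$ is at most $\alpha/2$, so every pair is seen with probability at least $\alpha/2$ under $\theta_0$.

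\emph{Regularity.}
If $C_1$ is large enough, the following hold for all $\theta$ with $\|\theta-\theta_0\|_2\le1/B$:
\begin{enumerate}
\item[(i)] the least singular value of $J(\theta_0)$ is at least $1/B$;
\item[(ii)] $\|J(\theta)-J(\theta_0)\|_{\rm op}\le B\|\theta-\theta_0\|_2$;
\item[(iii)] under $\theta$, the entries of $T$ and of $T(\nabla_\theta\log g_\theta)^\top$ have second moments at most $B$.
\end{enumerate}
Item (i) is Lemma~\ref{lem:jac} with $\alpha/2$ and $3\kappa$, after a change of norms that costs a factor $\poly(d)$. For (ii) and (iii), note that on this ball the entries of $\theta$ are bounded and $\Sigma\succeq I/(4\kappa)$. The first and second $\theta$-derivatives of $\log g_\theta$ are therefore quadratic polynomials in $y$ with coefficients at most $\poly(d,\kappa)$. The entries of $T$ do not depend on $\theta$ and are dominated by monomials of degree at most $K$. Differentiating $\int Tg_\theta$ twice under the integral and bounding Gaussian moments gives both items.

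\emph{Cost.}
By (iii), medians of means give $\hat M$ to the required accuracy, with probability $1-\delta/4$, from
\[
O\big(d^2B^3\xi^{-2}\log(d/\delta)\big)\le\poly(d,\kappa,1/\alpha)\log(1/\delta)/\eps^2
\]
samples. In the same way, as long as the iterates stay in the ball, all the simulations take polynomial time and fail with total probability at most $\delta/4$. Assume that none of these estimates fails.

\emph{Contraction.}
By (i), $\hat J^+\hat J=I$ and $\|\hat J^+\|_{\rm op}\le2B$. Suppose that $\|\theta_s-\theta^*\|_2\le r_0$, as is true for $s=0$. The segment from $\theta^*$ to $\theta_s$ lies within $2r_0\le1/B$ of $\theta_0$. Let $\bar J$ be the average of $J$ over this segment. Then $M(\theta_s)-M(\theta^*)=\bar J(\theta_s-\theta^*)$, and (ii) gives $\|\hat J-\bar J\|_{\rm op}\le1/(8B)+2Br_0=1/(4B)$. From
\[
\theta_{s+1}-\theta^*=\hat J^+\Big[(\hat J-\bar J)(\theta_s-\theta^*)-\big(\tilde M_s-M(\theta_s)\big)+\big(\hat M-M(\theta^*)\big)\Big]
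\]
we obtain
\[
\|\theta_{s+1}-\theta^*\|_2\le\tfrac12\|\theta_s-\theta^*\|_2+\xi/4\le r_0.
\]
By induction the iterates stay in the ball, and the last one is within $\xi$ of $\theta^*$. Since $\sigma_i^2\ge2/3$ and $\xi\le\eps/(2d\kappa)$, Fact~\ref{fact:entry} shows that it is $\eps$-accurate.
\end{proof}

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:mean}}

\thmmean*
\begin{proof}[Proof of (a)]
Let $\eta^2=\log(4d/\delta)/(\alpha n)$. The stated sample size makes $\eta$ a sufficiently small constant multiple of $\eps/\sqrt{d\kappa}$. Fix $i$, and write $p=p_i$ and $\hat p=\hE[m_i]$. By Bernstein's inequality, with probability at least $1-\delta/(2d)$,
\[
|\hat p-p|\le Cp\big(\eta\sqrt{1-p}+\eta^2\big),
\]
and in particular $\hat p\ge p/2$.

Let $\Psi=\lambda\circ\Phi^{-1}$. The function $t+\lambda(t)$ is positive and increasing, $\lambda$ is decreasing, and $\lambda(0)<1$. So at $u=\Phi(t)$,
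\[
|\Psi'(u)|=\frac{t+\lambda(t)}{u}\le\frac{1+\max(t,0)}{u}\le\frac{C}{u\sqrt{1-u}},
\]
where the last step uses $1-\Phi(t)\le e^{-t^2/2}$ for $t\ge0$. Integrating gives
\[
|\Psi(\hat p)-\Psi(p)|\le\frac Cp\,\big|\sqrt{1-\hat p}-\sqrt{1-p}\big|.
\]
If $1-p\ge\eta^2$, this is at most $C|\hat p-p|/(p\sqrt{1-p})\le C\eta$. Otherwise $p\ge1/2$, and it is at most $C|\hat p-p|^{1/2}\le C\eta$.

Condition on the set of samples with $m_i=1$, which has size at least $\alpha n/2$. The visible values of $y_i$ are independent, with cumulant generating function \eqref{eq:cgf} at $t=t_i$. Its second derivative is at most $\sigma_i^2$ everywhere, because $\lambda'<0$. By the Chernoff bound, $|\bar y_i-\mu_i^*+c_i\Psi(p)|\le2\sigma_i\eta$ with probability at least $1-\delta/(2d)$.

Since $|c_i|\le\sigma_i$, the estimator \eqref{eq:heckman} satisfies $|\hat\mu_i-\mu_i^*|\le C\sigma_i\eta$ for all $i$ with probability at least $1-\delta$. Fact~\ref{fact:entry} gives the accuracy. Computing all the $c_i$ takes time $O(d^3)$, and the averages take time $O(nd)$.
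\end{proof}

\begin{proof}[Proof of (b)]
Let $k=1+\lceil\log_2\kappa\rceil$, and form $q=\lfloor d/(2k)\rfloor\ge1$ blocks of $k$ coordinates. The remaining coordinates, at least $qk$ of them, are always visible and are standard normal, independently of everything else. Give each block coordinate its own partner among them, and reveal it when the partner is at most $\Phi^{-1}(\alpha)$. Block coordinates are then seen with probability $\alpha$, independently of one another and of the block values.

Let $u=(1,\dots,1)/\sqrt k$. The blocks are independent. Block $j$ has covariance $S=I-(1-1/\kappa)uu^\top$ and mean $a_ju$, where $a\in\R^q$ is unknown. The condition number of $\Sigma^*$ is $\kappa$. Projecting each block of an estimate $\hat\mu$ onto $u$ gives an estimate $\hat a$ with $\kappa\|\hat a-a\|_2^2\le\|\hat\mu-\mu^*\|_{\Sigma^*}^2$.

If the visible part of block $j$ is $A$, the Fisher information of that sample about $a_j$ is
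\[
u_A^\top S_{AA}^{-1}u_A=\frac{|A|}{k-(1-1/\kappa)|A|}\le\frac{2|A|}{k+1-|A|}+\kappa\,\ind\{|A|=k\}.
\]
Its expectation is at most
\[
2\sum_{s=1}^k\binom{k}{s-1}\alpha^s(1-\alpha)^{k-s}+\kappa\alpha^k\le\frac{2\alpha}{1-\alpha}+\alpha\le5\alpha.
\]
Let $\mathcal F_j$ be the total information about $a_j$ in the $n$ samples. Give the $a_j$ independent $\gauss(0,1/(\alpha n))$ priors. Conditionally on the data, they are independent Gaussians with variances $1/(\alpha n+\mathcal F_j)$.

By Markov's inequality, $\sum_j\mathcal F_j\le50\alpha nq$ with probability at least $0.9$. In that case some $q'\ge q/2$ of the posterior variances are at least $\tau^2=1/(101\alpha n)$. Multiplying the volume of a ball by the largest density in those $q'$ coordinates, we see that any ball of radius $R$ has posterior mass at most $(eR^2/(q'\tau^2))^{q'/2}$. This is at most $1/2$ when $R^2\le q\tau^2/(8e)$. So if $\eps^2/\kappa\le q\tau^2/(8e)$, the success probability averaged over the prior is at most $0.1+0.5<2/3$. A successful estimator therefore needs
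\[
n=\Omega\Big(\frac{q\kappa}{\alpha\eps^2}\Big)=\Omega\Big(\frac{d\kappa}{\alpha\eps^2\log\kappa}\Big).\qedhere
\]
\end{proof}

\end{document}
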